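# A multiobjective active-set method with Pareto critical limit points and finite face identification for smooth convex or definable objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the active-set method of Fazzio, Prudente, and Schuverdt for box-constrained multiobjective optimization. For continuously differentiable objectives with a bounded initial level set, its iterates are known to have at least one Pareto critical limit point. We show that other limit points can be noncritical. We then add two inexpensive tests to the method and extend it to polyhedra. Under the same hypotheses, every limit point of the modified method is Pareto critical. If the gradients are also locally Lipschitz, only $O(\varepsilon^{-2})$ iterates have a projected gradient of norm at least $\varepsilon$, with no dimension factor. If, in addition, the objective map is convex or locally definable in an o-minimal structure (for instance, real analytic), the method eventually performs only face-exploring steps on a single face. This requires neither nondegeneracy nor a second-order condition. Examples show that this conclusion can fail for $C^\infty$ objectives and that the exponent in our switching threshold cannot be increased.

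**Key words:** Multiobjective optimization, active-set method, global convergence, iteration complexity, degeneracy.

## 1 Introduction

We consider the problem

$$\min_x F(x)\quad\text{s.t.}\quad x\in\Omega:=\{x\in\mathbb R^n: Cx\le b\},\tag{1}$$

where $F=(f_1,\dots,f_m):\mathbb R^n\to\mathbb R^m$ is continuously differentiable. The main case of interest is that of a box.

For the multiobjective projected gradient method, all limit points are Pareto critical [11], and an $O(\varepsilon^{-2})$ iteration bound holds when the gradients are Lipschitz [15]. Active-set methods aim to reduce (1) to an unconstrained problem on one face, where faster steps are available. Multiobjective active-set strategies were considered in [10]. For boxes, Fazzio, Prudente, and Schuverdt [7] developed MAMBO, which is modeled on the scalar method of Birgin and Martínez [2]. Their main result [7, Theorem 4.5] states that *some* limit point is Pareto critical if the initial level set is bounded.

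They also prove that the iterates settle on one face if every Pareto critical point is dual-nondegenerate, that is, strictly complementary [7, Theorem 5.2]. With several objectives this hypothesis is restrictive. Take $f_1(x)=\|x-y\|^2$ and $f_2(x)=\|x-z\|^2$, with $y$ interior to the box and $z$ outside it. The point where $[y,z]$ meets the boundary is Pareto optimal and dual-degenerate, for every such $y$ and $z$.

More is known when $m=1$. Friedlander and Martínez [9] obtained finite identification without nondegeneracy for convex objectives. The methods of Hager and Zhang [12, 13] eventually work on a single face at degenerate points satisfying the strong second-order sufficient condition, with linearly independent active constraints. Birgin, Grapiglia, and Marcondes [1] proved an $O(n\varepsilon^{-2})$ bound, under Lipschitz gradients, for a method of the same type as [2]. Recent work on degeneracy includes the identification of a union of manifolds for convex, metrically subregular problems [4], and support recovery in sparse optimization by thresholds based on the Kurdyka–Łojasiewicz property [16].

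We add two tests to MAMBO and leave its directions and line searches unchanged. Assuming a bounded initial level set, we prove the following for every polyhedron $\Omega$.

1. Every limit point is Pareto critical (Theorem 4.6(a)).
2. With locally Lipschitz gradients, the total number of iterates that are not $\varepsilon$-critical is $O(\varepsilon^{-2})$, without the factor $n$ (Theorem 4.6(b)).
3. If, in addition, $F$ is convex, or locally definable, or satisfies a strong second-order condition at the limit points, the method eventually explores a single face (Proposition 5.2 and Theorem 5.3).

Identification is meant here as in [7, Theorem 5.2] and [13], so limit points may lie on the relative boundary of the final face. To our knowledge, item 3 is the first such result for degenerate multiobjective problems. It covers nonconvex objectives, singular Hessians, and nonisolated solutions.

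Some change to the algorithm is necessary. For every choice of its parameters, MAMBO admits a run on a quartic polynomial that violates items 1 and 3 (Example 7.1). For MAMBO itself we prove a weaker improvement of [7, Theorem 4.5] in Proposition 4.7.

Section 2 fixes the basic tools, and Section 3 states the algorithm. Sections 4 and 5 treat global convergence and identification. Section 6 derives superlinear convergence with Newton directions on strongly convex problems. Section 7 contains the counterexamples, and Section 8 closes the paper.

**Notation.** Vector inequalities are componentwise, $\|\cdot\|$ is the Euclidean norm, $P_X$ is the projection onto $X$, and $e_i$ is the $i$th coordinate vector. For $\lambda$ in the unit simplex $\Delta_m$, we write $f_\lambda:=\sum_j\lambda_jf_j$.

## 2 Preliminaries

For $x\in\Omega$, let $A(x):=\{i:(Cx)_i=b_i\}$. The face of $x$ and its direction space are

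$$\mathcal F(x):=\{z\in\Omega:A(z)=A(x)\},\qquad \mathcal S(x):=\{d:(Cd)_i=0\ \ \forall i\in A(x)\}.$$

There are finitely many faces, and $\mathcal F(x)$ is relatively open in $x+\mathcal S(x)$. If $z$ lies in the closure $\overline{\mathcal F}(x)$ but not in $\mathcal F(x)$, then $\dim\mathcal S(z)<\dim\mathcal S(x)$.

Let $\mathcal D(x,d):=\max_j\nabla f_j(x)^\top d$. A point $x\in\Omega$ is *Pareto critical* if $\mathcal D(x,d)\ge0$ for all $d\in\Omega-x$. We use three instances of

$$\min_{d\in X}\ \mathcal D(x,d)+\tfrac12\|d\|^2.\tag{2}$$

For $X=\Omega-x$, the solution is the projected gradient direction $v(x)$ and the optimal value is $\theta(x)$. For $X=\overline{\mathcal F}(x)-x$, the optimal value is $\theta_{\mathcal F}(x)$. For $X=\mathcal S(x)$, the solution is $v_{\mathcal S}(x)$.

**Proposition 2.1** ([11]; see [7, Proposition 2.2]). *The function $\theta$ is continuous and nonpositive on $\Omega$. It vanishes exactly at the Pareto critical points.*

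**Lemma 2.2.** *For all $x\in\Omega$:*

*(a) $\mathcal D(x,v(x))\le-\|v(x)\|^2$ and $\frac12\|v(x)\|^2\le|\theta(x)|\le|\mathcal D(x,v(x))|$;*

*(b) $\|v_{\mathcal S}(x)\|=\min_{\lambda\in\Delta_m}\|P_{\mathcal S(x)}\nabla f_\lambda(x)\|$, $\ \mathcal D(x,v_{\mathcal S}(x))=-\|v_{\mathcal S}(x)\|^2$, and $2|\theta_{\mathcal F}(x)|\le\|v_{\mathcal S}(x)\|^2$.*

*Proof.* The function $t\mapsto t\mathcal D(x,v(x))+\frac12t^2\|v(x)\|^2$ attains its minimum over $[0,1]$ at $t=1$. Its derivative there is nonpositive, which gives (a).

For (b), write $\mathcal D(x,d)=\max_{\lambda\in\Delta_m}\nabla f_\lambda(x)^\top d$ and apply the minimax theorem. This gives $v_{\mathcal S}(x)=-P_{\mathcal S(x)}\nabla f_\lambda(x)$ for a $\lambda$ minimizing the norm of this vector, with optimal value $-\frac12\|v_{\mathcal S}(x)\|^2$. The last inequality follows from $\overline{\mathcal F}(x)-x\subset\mathcal S(x)$. □

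## 3 The active-set algorithm

Fix $\nu,\Gamma\in(0,1)$, $c_1\in(0,\frac12)$, $c_2\in(c_1,1)$, $N>1$, and $0<\underline\omega<\bar\omega<1$. The Armijo condition for a step $\alpha$ along $d$ is

$$f_j(x+\alpha d)\le f_j(x)+c_1\alpha\mathcal D(x,d),\quad j=1,\dots,m.\tag{3}$$

*Backtracking* replaces $\alpha$ by a number in $[\underline\omega\alpha,\bar\omega\alpha]$ until (3) holds, and returns $x+\alpha d$.

We first recall the face-exploring procedure of [7], in a form suited to polyhedra.

**Exploration at $x$, where $v_{\mathcal S}(x)\neq0$.** Choose any nonzero $d\in\mathcal S(x)$ with

$$\mathcal D(x,d)\le-\Gamma\|v_{\mathcal S}(x)\|\|d\|.\tag{4}$$

Set $\alpha_{\max}:=\sup\{\alpha:x+\alpha d\in\Omega\}$, $\alpha_0:=\min\{1,\alpha_{\max}\}$, and $z(\alpha):=P_{\overline{\mathcal F}(x)}(x+\alpha d)$.

- **(E1)** If $\alpha_{\max}>1$, (3) holds at $\alpha=1$, and $\mathcal D(x+d,d)\ge c_2\mathcal D(x,d)$, return $x+d$.
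- **(E2)** If $\alpha_{\max}>1$ and (3) fails at $\alpha=1$, or if $\alpha_{\max}\le1$ and $F(x+\alpha_{\max}d)<F(x)$ fails, backtrack from $\alpha_0$.
- **(E3)** Otherwise extrapolate. Set $\alpha_{i+1}:=\min\{N\alpha_i,\alpha_{\max}\}$ if $\alpha_i<\alpha_{\max}$, and $\alpha_{i+1}:=N\alpha_i$ if not. Return $z(\alpha_\ell)$ for the first $\ell\ge0$ at which $F(z(\alpha_{\ell+1}))<F(z(\alpha_\ell))$ fails.

---

**Algorithm 1.** Let $x^0\in\Omega$ and $\eta,\sigma\ge0$ be given, and set $k\leftarrow0$.

**Step 1.** *Stopping test and threshold.* If $\theta(x^k)=0$, stop. Otherwise set

$$\tau_k:=\eta\min\Big\{\frac1{k+1},\ \|v_{\mathcal S}(x^k)\|\Big\}.\tag{5}$$

Call iteration $k$ *urgent* if $|\theta(x^k)|\ge\tau_k$.

**Step 2.** *Choice of step.* Go to Step 5 if the iteration is urgent and

$$|\theta_{\mathcal F}(x^k)|\le\nu|\theta(x^k)|.\tag{6}$$

**Step 3.** *Exploration.* Let $z^k$ be the point returned by exploration at $x^k$.

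**Step 4.** *Boundary test.* Go to Step 5 if the iteration is urgent, $z^k\notin\mathcal F(x^k)$, and

$$\min_j\big(f_j(x^k)-f_j(z^k)\big)<\sigma|\theta(x^k)|.$$

Otherwise set $x^{k+1}:=z^k$ and go to Step 6.

**Step 5.** *Projected gradient step.* Obtain $x^{k+1}$ by backtracking from $\alpha=1$ along $v(x^k)$.

**Step 6.** *Update.* Increase $k$ by one and return to Step 1.

---

Some comments are in order.

1. *Relation to MAMBO.* If $\eta=\sigma=0$, every iteration is urgent and Step 4 never rejects $z^k$. For a box, $z(\alpha)=P_\Omega(x+\alpha d)$, so we recover [7, Algorithm 1].

2. *Iteration types.* An iteration that executes Step 5 is a *gradient* iteration. Any other is *inner* if $x^{k+1}\in\mathcal F(x^k)$ and *boundary* if not. Each boundary iteration lowers the dimension of the face, and only gradient iterations can raise it.

3. *Extrapolated points.* If $z(\alpha)\in\mathcal F(x)$, then $z(\alpha)=x+\alpha d$ and $\alpha<\alpha_{\max}$, because $\mathcal F(x)$ is relatively open in $x+\mathcal S(x)$.

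4. *The new tests.* Step 4 is analogous to the Cauchy decrease requirement of trust-region methods. The second term in (5) weighs the gain from leaving a face against the norm of the reduced gradient, an idea from [9]. The first term preserves the $O(\varepsilon^{-2})$ complexity. A different decreasing switching parameter is used in [12, 13].

## 4 Convergence analysis

The first assumption is that of [7]. The second is used only where stated.

**Assumption 4.1.** *The set $\mathcal L:=\{x\in\Omega:F(x)\le F(x^0)\}$ is bounded.*

**Assumption 4.2.** *The gradients $\nabla f_j$ are locally Lipschitz on $\Omega$.*

**Theorem 4.3.** *Under Assumption 4.1, Algorithm 1 is well defined, and $F(x^{k+1})<F(x^k)$ at every iteration.*

*Proof.* If $v_{\mathcal S}(x^k)=0$, then $\tau_k=0$ and $\theta_{\mathcal F}(x^k)=0$, so Step 3 is skipped. Otherwise $d=v_{\mathcal S}(x^k)$ satisfies (4). All directions used have $\mathcal D(x^k,d)<0$, so backtracking terminates.

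If (E3) did not terminate, then $\alpha_i\to\infty$ and the $z(\alpha_i)$ would be distinct points of $\mathcal L$. The projection onto a polyhedron is piecewise affine [6, Proposition 4.1.4], so $z(\alpha)$ is affine for large $\alpha$. Since $\{z(\alpha_i)\}$ is bounded, $z(\alpha)$ would be eventually constant, a contradiction. Every branch returns a feasible point with strictly smaller objective values. □

From now on the sequence $\{x^k\}$ is assumed infinite, since otherwise it ends at a Pareto critical point. Define

$$\delta_k:=\min_j\big(f_j(x^k)-f_j(x^{k+1})\big),\qquad \Phi:=\min_j\big(f_j(x^0)-\min_{\mathcal L}f_j\big),$$

so that $\sum_k\delta_k\le\Phi$. Let $G:=\max_j\max_{\mathcal L}\|\nabla f_j\|$. By Lemma 2.2, $\|v\|$ and $\|v_{\mathcal S}\|$ are at most $G$ on $\mathcal L$. For $t>0$, set

$$\rho(t):=\min\Big\{1,\ \inf\big\{\|y-x\|:x\in\mathcal L,\ y\in\Omega,\ \max_j\|\nabla f_j(y)-\nabla f_j(x)\|\ge t\big\}\Big\}.$$

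The function $\rho$ is nondecreasing. It is positive because the gradients are uniformly continuous on compact sets.

Condition (4) does not control $\|d\|$, and an extrapolated step need not satisfy (3). The next lemma bounds the decrease nonetheless.

**Lemma 4.4.** *Suppose that Assumption 4.1 holds, and let $\kappa:=c_1\min\{\underline\omega,1/N\}$.*

*(a) At a gradient iteration, with $\gamma=\|v(x^k)\|$,*
$$\delta_k\ge c_1\min\{1,\ \underline\omega\,\rho((1-c_2)\gamma)/\gamma\}\,|\theta(x^k)|.$$

*(b) At an inner iteration, with $\gamma=\Gamma\|v_{\mathcal S}(x^k)\|$,*
$$\delta_k\ge\kappa\gamma\,\rho((1-c_2)\gamma).$$

*Proof.* Write $x=x^k$ and $R=\rho((1-c_2)\gamma)$, and let $d$ be the direction used. In both cases $\mathcal D(x,d)\le-\gamma\|d\|$. For $\xi>0$ with $x+\xi d\in\Omega$, we have

$$\mathcal D(x+\xi d,d)\ge c_2\mathcal D(x,d)\quad\Longrightarrow\quad\xi\|d\|\ge R.\tag{7}$$

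Indeed, an index $j$ attaining $\mathcal D(x+\xi d,d)$ satisfies $(\nabla f_j(x+\xi d)-\nabla f_j(x))^\top d\ge(1-c_2)\gamma\|d\|$.

If (3) fails at a feasible step $\alpha$, the mean value theorem gives $\xi\in(0,\alpha)$ with $\mathcal D(x+\xi d,d)>c_1\mathcal D(x,d)>c_2\mathcal D(x,d)$. Therefore

$$\text{(3) holds at every feasible step }\alpha\text{ with }\alpha\|d\|\le R.\tag{8}$$

At a gradient iteration, the accepted step thus satisfies $\alpha=1$ or $\alpha\gamma\ge\underline\omega R$. Since $\delta_k\ge c_1\alpha|\theta(x)|$ by (3) and Lemma 2.2(a), part (a) follows.

For (b), it suffices to find $\alpha$ satisfying (3) such that

$$\alpha\|d\|\ge\min\{\underline\omega,1/N\}R\qquad\text{and}\qquad F(x^{k+1})\le F(x+\alpha d).$$

In case (E1), take $\alpha=1$ and use (7). In case (E2), the first trial violates (3), so the accepted step has $\alpha\|d\|\ge\underline\omega R$ by (8).

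In case (E3), we have $\alpha_\ell<\alpha_{\max}$ because the iteration is inner. Hence $\alpha_0=1$ satisfies (3), $\alpha_{\ell+1}\le\alpha_{\max}$, and $z(\alpha_i)=x+\alpha_id$ for $i\le\ell+1$. Some objective fails to decrease from $\alpha_\ell$ to $\alpha_{\ell+1}$, so $\mathcal D(x+\xi d,d)\ge0$ for some $\xi\in(\alpha_\ell,\alpha_{\ell+1})$. By (7), $\alpha_{\ell+1}\|d\|>R$.

If $\|d\|>R$, take $\alpha=\alpha_0$. Otherwise take $\alpha=\alpha_i$ for the largest $i$ with $\alpha_i\|d\|\le R$. Then $i\le\ell$, condition (3) holds by (8), and $N\alpha_i\|d\|\ge\alpha_{i+1}\|d\|>R$. In either case $F(x^{k+1})\le F(x+\alpha d)$, since $F$ decreases along $z(\alpha_0),\dots,z(\alpha_\ell)$. □

Under Assumption 4.2, let $L\ge G$ be a Lipschitz constant of all $\nabla f_j$ on the compact set $\{y\in\Omega:\operatorname{dist}(y,\mathcal L)\le1\}$. Then $\rho(t)\ge t/L$ for $0<t\le G$. Define

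$$a:=\kappa(1-c_2)\Gamma^2/L,\qquad c:=\min\{c_1,\nu a,\sigma\}.$$

**Lemma 4.5.** *Suppose that Assumption 4.1 holds.*

*(a) For each $\varepsilon>0$, only finitely many urgent iterations of gradient or inner type have $|\theta(x^k)|\ge\varepsilon$. If $\sigma>0$, the same is true of urgent boundary iterations.*

*(b) If Assumption 4.2 also holds, then $\delta_k\ge a\|v_{\mathcal S}(x^k)\|^2$ at every inner iteration, and $\delta_k\ge c|\theta(x^k)|$ at every urgent iteration.*

*Proof.* We record one estimate for each type of urgent iteration.

- At a gradient iteration, Lemma 2.2(a) gives $|\theta(x^k)|/G\le\|v(x^k)\|\le G$.
- At an urgent inner iteration, (6) fails, so $\|v_{\mathcal S}(x^k)\|^2>2\nu|\theta(x^k)|$ by Lemma 2.2(b).
- At an urgent boundary iteration, Step 4 gives $\delta_k\ge\sigma|\theta(x^k)|$.

With Lemma 4.4, these bound $\delta_k$ away from zero on the iterations in (a). Since $\sum_k\delta_k<\infty$, part (a) follows.

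For (b), insert $\rho(t)\ge t/L$ in Lemma 4.4. This gives $\delta_k\ge a\|v_{\mathcal S}(x^k)\|^2$ at inner iterations and $\delta_k\ge\min\{c_1,a\}|\theta(x^k)|$ at gradient iterations. The last two estimates above complete the proof. □

We can now state the global convergence result.

**Theorem 4.6.** *Suppose that Assumption 4.1 holds, and let $\{x^k\}$ be generated by Algorithm 1 with $\eta\ge0$ and $\sigma>0$.*

*(a) We have $\theta(x^k)\to0$, and every limit point of $\{x^k\}$ is Pareto critical.*

*(b) If Assumption 4.2 also holds, then for every $\varepsilon>0$,*
$$\#\{k:|\theta(x^k)|\ge\varepsilon^2\}\le(\eta+\Phi/c)\,\varepsilon^{-2}.$$
*All other iterates satisfy $\|v(x^k)\|<\sqrt2\,\varepsilon$.*

*Proof.* At a nonurgent iteration, $|\theta(x^k)|<\eta/(k+1)$. Together with Lemma 4.5(a), this gives $\theta(x^k)\to0$, and Proposition 2.1 completes (a).

A nonurgent iteration with $|\theta(x^k)|\ge\varepsilon^2$ has $k+1<\eta\varepsilon^{-2}$. An urgent one has $\delta_k\ge c\varepsilon^2$, which happens at most $\Phi/(c\varepsilon^2)$ times. The final claim follows from Lemma 2.2(a). □

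The same estimates strengthen [7, Theorem 4.5] for the original method. We count boundary iterations as in [1, Theorem 2.5].

**Proposition 4.7.** *If Assumption 4.1 holds and $\eta=\sigma=0$, then $\min_{k\le i\le k+n}|\theta(x^i)|\to0$ as $k\to\infty$.*

*Proof.* Every iteration is urgent, and $n+1$ consecutive iterations cannot all lower the dimension of the face. The result follows from Lemma 4.5(a). □

## 5 Finite face identification without dual nondegeneracy

We replace nondegeneracy by an inequality between the reduced gradient and the smallest objective gap. This gap also underlies the merit function used in [15].

**Definition 5.1.** A point $x^*\in\Omega$ is *tame* if, for every $M>0$, all $x\in\Omega$ sufficiently close to $x^*$ satisfy

$$\|v_{\mathcal S}(x)\|\ge M\min_j\big(f_j(x)-f_j(x^*)\big).$$

Below, *definable* refers to a fixed o-minimal structure on the real field. Semialgebraic maps are definable. A real analytic map is definable on sufficiently small balls, in the structure $\mathbb R_{\rm an}$. We use the following standard facts [5].

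- Sets and functions described by first-order formulas in definable data are definable. In particular, derivatives of definable functions are definable.
- (Monotonicity.) A definable function on $(0,\epsilon)$ is $C^1$, and either constant or strictly monotone, on some interval $(0,\epsilon')$.
- (Curve selection.) If $E$ is definable and $x^*\in\overline E\setminus E$, there is a continuous definable curve $y:(0,\epsilon)\to E$ with $y(t)\to x^*$ as $t\downarrow0$.

**Proposition 5.2.** *A point $x^*\in\Omega$ is tame in each of the following cases.*

*(a) Every $f_j$ is convex on $\Omega$.*

*(b) $F$ is $C^2$ near $x^*$, and $\nabla^2f_\lambda(x^*)$ is positive definite on $\mathcal S$ whenever $\lambda\in\Delta_m$, $\mathcal S$ is the direction space of a face whose closure contains $x^*$, and $P_{\mathcal S}\nabla f_\lambda(x^*)=0$.*

*(c) The restriction of $F$ to an open ball $U$ centered at $x^*$ is definable.*

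For $m=1$ and a critical point in a box, (b) is the strong second-order sufficient condition. Case (c) is a vector analogue of the Bochnak–Łojasiewicz inequality [3]. Its proof adapts the classical curve selection argument for scalar gradient inequalities; see also [14].

*Proof.* Let $\varphi(x):=\min_j(f_j(x)-f_j(x^*))$, and suppose that $x^*$ is not tame. Then there are $M>0$ and feasible points $y^k\to x^*$ with

$$\|v_{\mathcal S}(y^k)\|<M\varphi(y^k).\tag{9}$$

In particular, $\varphi(y^k)>0$. Passing to a subsequence, we may assume that all $y^k$ lie in one face $\mathcal F$, with direction space $\mathcal S$. Then $y^k-x^*\in\mathcal S$. We may also assume that minimizers $\lambda^k$ in Lemma 2.2(b) at $y^k$ converge to some $\lambda$. Since $\varphi(y^k)\to0$, (9) gives $P_{\mathcal S}\nabla f_\lambda(x^*)=0$.

In cases (a) and (b), $f_{\lambda^k}$ is therefore convex on $[x^*,y^k]$ for large $k$. Hence

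$$\varphi(y^k)\le f_{\lambda^k}(y^k)-f_{\lambda^k}(x^*)\le\nabla f_{\lambda^k}(y^k)^\top(y^k-x^*)\le\|v_{\mathcal S}(y^k)\|\|y^k-x^*\|.$$

This contradicts (9) once $\|y^k-x^*\|\le1/M$.

In case (c), the set $E:=\{x\in\mathcal F\cap U:\|v_{\mathcal S}(x)\|<M\varphi(x)\}$ is definable by Lemma 2.2(b), and $x^*\in\overline E\setminus E$. Select a definable curve $y(t)$ in $E$ tending to $x^*$. By monotonicity, we may reparametrize it and shrink its domain so that $y$ is $C^1$ and $\|y(t)-x^*\|=t$. Each component of $y'$ is monotone near $0$ and thus has a limit, which lies in $[-1,1]$ by the mean value theorem. So $y'$ is bounded near $0$.

Let $h_j(t):=f_j(y(t))-f_j(x^*)$. Then $h_j(t)\ge\varphi(y(t))>0$ and $h_j(t)=O(t)$. The definable function $h_j(t)/\sqrt t$ is positive and tends to $0$, so it is increasing near $0$. Differentiating it gives, for small $t$,

$$\nabla f_j(y(t))^\top y'(t)=h_j'(t)\ge\frac{h_j(t)}{2t}\ge\frac{\varphi(y(t))}{2t},\quad j=1,\dots,m.$$

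Average these inequalities with the minimizing weights of Lemma 2.2(b) at $y(t)$. Since $y'(t)\in\mathcal S$,

$$\frac{\varphi(y(t))}{2t}\le\|v_{\mathcal S}(y(t))\|\|y'(t)\|\le M\varphi(y(t))\|y'(t)\|.$$

Thus $1\le2Mt\|y'(t)\|$, which is impossible for small $t$. □

The idea of the next proof is that, at tame points, the smallest gap to the limiting objective values eventually falls below the decrease that an urgent iteration would produce.

**Theorem 5.3.** *Suppose that Assumptions 4.1 and 4.2 hold, and let $\{x^k\}$ be generated by Algorithm 1 with $\eta,\sigma>0$. Assume that every limit point is tame, as happens when $F$ is convex or locally definable. Then only finitely many iterations are urgent. Consequently, there is a face $\mathcal F$ such that, for all large $k$, iteration $k$ is inner, $x^k\in\mathcal F$, and*

$$|\theta(x^k)|<\eta\min\Big\{\frac1{k+1},\ \|v_{\mathcal S}(x^k)\|\Big\}.$$

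*Moreover, $\sum_k\|v_{\mathcal S}(x^k)\|^2<\infty$.*

*Proof.* The sequence $F(x^k)$ decreases strictly to a vector $(f_1^*,\dots,f_m^*)$, which is the value of $F$ at every limit point. Set $\varphi_k:=\min_j(f_j(x^k)-f_j^*)$. Then $\varphi_k>0$, $\varphi_k\to0$, and

$$\delta_k\le\varphi_k-\varphi_{k+1}<\varphi_k.\tag{10}$$

Choose $M$ with $c\eta M\ge1$ and $ac\eta M^2\ge8$. The iterates are bounded and all their limit points are tame. Hence there is $K_0\ge4n$ such that

$$\|v_{\mathcal S}(x^k)\|\ge M\varphi_k\quad\text{and}\quad\varphi_k\le\frac{c\eta}{8(n+1)},\qquad\forall k\ge K_0.\tag{11}$$

Let $k\ge K_0$ be urgent. Lemma 4.5(b) gives $\delta_k\ge c\tau_k$. On the other hand, (10) and (11) give $c\eta\|v_{\mathcal S}(x^k)\|\ge\varphi_k>\delta_k$. So the minimum in (5) is attained by its first term, and

$$\frac{c\eta}{k+1}\le\delta_k<\varphi_k\qquad\text{for every urgent }k\ge K_0.\tag{12}$$

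Now fix $K\ge K_0$, and let $u$ be the number of urgent iterations among $K,\dots,2K-1$. By (10) and (12), $uc\eta/(2K)\le\varphi_K$. By (11), it follows that $(n+1)u\le K/4$.

The nonurgent iterations in this block form at most $u+1$ groups of consecutive indices. No group contains a gradient iteration, so each contains at most $n$ boundary iterations. The number of inner iterations in the block is therefore at least

$$K-u-n(u+1)\ge K/2.$$

At each such iteration $i$, Lemma 4.5(b), (10), and (11) give

$$\frac1{\varphi_{i+1}}-\frac1{\varphi_i}\ge\frac{\delta_i}{\varphi_i^2}\ge\frac{a\|v_{\mathcal S}(x^i)\|^2}{\varphi_i^2}\ge aM^2.$$

Since $1/\varphi_i$ increases at every iteration, $1/\varphi_{2K}\ge aM^2K/2\ge4K/(c\eta)$.

Given $k\ge2K_0$, take $K=\lfloor k/2\rfloor$. Then $k+1\le4K$, so

$$\varphi_k\le\varphi_{2K}\le\frac{c\eta}{k+1}.$$

By (12), iteration $k$ is not urgent. Thus, from iteration $2K_0$ on, there are no gradient iterations and at most $n$ boundary iterations. The summability claim follows from Lemma 4.5(b). □

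**Remark 1.** In Theorem 5.3, each limit point is Pareto critical both for (1) and for the unconstrained problem on the affine hull of $\mathcal F$, by Lemma 2.2(b). When $m=1$ and $\Omega$ is a box, every bound with a nonzero multiplier at a limit point is therefore active on $\mathcal F$.

**Remark 2.** For boxes, Algorithm 1 with $\sigma>0$ also settles on one face under the hypotheses of [7, Theorem 5.2], without Assumption 4.2. The argument is the one given there. By [7, Proposition 2.3], $v(x^k)=P_\Omega(x^k-w^k)-x^k$ for a convex combination $w^k$ of the gradients at $x^k$. Suppose that $v(x^k)$ moves coordinate $i$ off its lower bound for infinitely many $k$. Then $w_i^k<0$ for these $k$. Since $v(x^k)\to0$, a corresponding limit point $(x^*,w^*)$ satisfies $P_\Omega(x^*-w^*)=x^*$, which forces $w_i^*=0$. So $x^*$ is dual-degenerate. Upper bounds are treated in the same way. Under nondegeneracy, $A(x^k)$ is thus eventually nondecreasing, hence eventually constant.

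## 6 Face-exploring direction: Newton's method

Theorem 5.3 lets the algorithm inherit the rate of an unconstrained method, even at degenerate solutions. We illustrate this with the Newton direction of [8], restricted to the current face:

$$d^k:=\operatorname*{argmin}_{d\in\mathcal S(x^k)}\ \max_j\Big(\nabla f_j(x^k)^\top d+\tfrac12d^\top\nabla^2f_j(x^k)d\Big).\tag{13}$$

The local estimates below follow those of [8].

**Corollary 6.1.** *Let $F$ be $C^2$, with $\mu I\preceq\nabla^2f_j\preceq\bar\mu I$ on $\Omega$ for all $j$, where $\mu>0$. Let $\Gamma\le\sqrt{\mu/\bar\mu}$ and $\eta,\sigma>0$. Then (13) satisfies (4). With this direction, $\{x^k\}$ converges Q-superlinearly to a Pareto optimal point. The convergence is Q-quadratic if the Hessians are locally Lipschitz.*

*Proof.* Write $x=x^k$, $d=d^k$, and $\mathcal S=\mathcal S(x)$, and let $q$ be the optimal value of (13). The optimality conditions give $\lambda\in\Delta_m$ with

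$$P_{\mathcal S}\big(\nabla f_\lambda(x)+\nabla^2f_\lambda(x)d\big)=0,\qquad 2q=\nabla f_\lambda(x)^\top d=-d^\top\nabla^2f_\lambda(x)d.\tag{14}$$

Hence

$$2q\le\mathcal D(x,d)\le q-\tfrac\mu2\|d\|^2\le-\mu\|d\|^2.\tag{15}$$

Testing (13) with $v_{\mathcal S}(x)/\bar\mu$ gives $q\le-\|v_{\mathcal S}(x)\|^2/(2\bar\mu)$. So $d\ne0$, and (4) follows from (15) and the arithmetic–geometric mean inequality. Lemma 2.2(b) gives $\mathcal D(x,d)\ge-\|v_{\mathcal S}(x)\|\|d\|$, and therefore $\mu\|d\|\le\|v_{\mathcal S}(x)\|$.

The hypotheses imply Assumptions 4.1 and 4.2. By Theorem 5.3, all late iterations are inner and $d^k\to0$. Taylor's formula gives

$$f_j(x+\alpha_0d)-f_j(x)\le\alpha_0\big(q+o(\|d\|^2)\big).$$

Since $q\le-\mu\|d\|^2/2$ and $c_1<\frac12$, (15) shows that (3) holds at $\alpha_0$ for large $k$. Then $\alpha_{\max}>1$, since otherwise (E3) would return a point outside the face.

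By (14), $\|P_{\mathcal S}\nabla f_\lambda(x+d)\|=o(\|d\|)$. For large $k$, we thus have $\mathcal D(x+d,d)\ge-c_2\mu\|d\|^2\ge c_2\mathcal D(x,d)$. So (E1) applies, $x^{k+1}=x^k+d^k$, and

$$\mu\|d^{k+1}\|\le\|v_{\mathcal S}(x^{k+1})\|\le\|P_{\mathcal S}\nabla f_\lambda(x^{k+1})\|=o(\|d^k\|).$$

With locally Lipschitz Hessians, the last term is $O(\|d^k\|^2)$. It follows that $x^k$ converges to some $x^*$ with $\|x^k-x^*\|/\|d^k\|\to1$, which gives both rates. The point $x^*$ is Pareto critical by Theorem 4.6, hence Pareto optimal by strict convexity. □

## 7 Counterexamples

The examples use boxes and $m=1$. Repeating the objective gives examples for any $m$. The parameters $\nu,\Gamma,c_1,c_2,N,\underline\omega,\bar\omega$ are arbitrary. A *run* is a sequence generated with some choice of directions satisfying (4). Note that (6) fails at noncritical interior points, where $\theta_{\mathcal F}=\theta\ne0$.

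**Example 7.1.** *On some quartic polynomial, MAMBO ($\eta=\sigma=0$) admits a run that has a noncritical limit point and abandons a face infinitely often.*

Let $\Omega=[-1,1]\times[0,2]\times[0,1]$ and

$$f(x)=\tfrac12\epsilon^3x_1^2-\epsilon^2x_1x_2-\epsilon^3x_1x_3+x_2^3(x_2-1).$$

Define

$$X_t=(t,0,0),\qquad Y_t=t(1-\epsilon^3,\epsilon^2,\epsilon^3),\qquad Z_t=(0,1+t^3,0).$$

Fix a sufficiently small $\epsilon>0$. We show that the moves $X_t\to Y_t\to Z_t\to X_{t^2}$ are admissible for all small $t>0$.

At $X_t$, we have $v=-\nabla f=t(-\epsilon^3,\epsilon^2,\epsilon^3)$ and $|\theta_{\mathcal F}|/|\theta|\le\epsilon^2\le\nu$. A gradient iteration is performed. Since

$$f(X_t)=\tfrac12\epsilon^3t^2,\qquad f(Y_t)=\big(\tfrac12\epsilon^3-\epsilon^4+O(\epsilon^6)\big)t^2+O(t^3),$$

and $\mathcal D(X_t,v)=-(\epsilon^4+2\epsilon^6)t^2$, the unit step to $Y_t$ is accepted.

The point $Y_t$ is interior, and $\nabla f(Y_t)=\epsilon^2t(-e_2+O(\epsilon)+O(t))$. So $d=Z_t-Y_t=e_2+O(t)$ satisfies (4), with $\alpha_{\max}=1$. We have $f(Z_t)=t^3(1+t^3)^3<f(Y_t)$. As $t\to0$, the next trial $z(N)$ tends to $(0,\min\{N,2\},0)$, where $f>0$. Thus (E3) returns $Z_t$.

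At $Z_t$, the gradient is $(-\epsilon^2,1,0)+O(t^3)$, and its third component is exactly zero. Hence $\theta_{\mathcal F}=\theta\neq0$ and (6) fails. The direction $d=X_{t^2}-Z_t=-e_2+O(t^2)$ lies in $\mathcal S(Z_t)$ and satisfies (4), with $\alpha_{\max}=1$. We have $f(X_{t^2})=\frac12\epsilon^3t^4<f(Z_t)$, and $z(N)=X_{Nt^2}$ has a larger value than $X_{t^2}$. Thus (E3) returns $X_{t^2}$.

Repeating the cycle produces the limit point $e_2$, at which $-e_2$ is a feasible descent direction.

For the next two examples, fix $\sigma\ge0$ and $\beta\in(0,\frac12)$ with $N(1-\beta)-1>\beta$.

**Example 7.2.** *Let $p>1$, and replace (5) by any threshold with $0\le\tau_k\le\eta\max\{1/(k+1),\|v_{\mathcal S}(x^k)\|\}^p$. Then, on some polynomial, there is a run that abandons a face infinitely often.*

Choose an integer $r\ge2$ with $(r-1)p>r$. Let $\Omega=[-1,1]\times[0,1]\times[-1,1]$ and

$$f(x)=x_1^{2r}-x_1^rx_2+\tfrac12x_2^2+\tfrac12x_3^2.$$

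Put $g(t)=2rt^{2r-1}$ and $X_t^\pm=(t,0,\pm g(t))$. All estimates below are for $t\downarrow0$, and $g$ stands for $g(t)$. At $X_t^\pm$,

$$\nabla f=(g,-t^r,\pm g),\qquad|\theta|=\tfrac12t^{2r}+g^2,\qquad|\theta_{\mathcal F}|=g^2,\qquad\|v_{\mathcal S}\|=\sqrt2g,$$

so (6) holds.

If the iteration is not urgent, let $t'=t-2g$ and choose

$$d=X_{t'}^\mp-X_t^\pm=-2g\big((1,0,\pm1)+o(1)\big).$$

This direction satisfies (4), and $\alpha_{\max}>1$. The initial slope is $-(4+o(1))g^2$, the decrease is $(2+o(1))g^2$, and the final slope is $g(t')(g(t')-g)=o(g^2)$. Since $c_1<\frac12$, (E1) returns $X_{t'}^\mp$.

If the iteration is urgent, the unit gradient step has slope $-(1+o(1))t^{2r}$ and decrease $(\frac12+o(1))t^{2r}$. It is accepted and leads to the interior point $Y=(t-g,t^r,0)$, where $\nabla f(Y)=rt^{2r-1}(e_1+o(1))$. The direction $d=X_{\beta t}^+-Y=-(1-\beta)t(e_1+o(1))$ satisfies (4), with $\alpha_{\max}=1$. After division by $t^{2r}$, the values of $f$ at $Y$, $X^+_{\beta t}$, and $z(N)$ tend to

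$$\tfrac12,\qquad\beta^{2r},\qquad(N(1-\beta)-1)^{2r}.$$

Thus (E3) returns $X^+_{\beta t}$. Step 4 accepts this point because $|\theta(Y)|=O(t^{4r-2})$.

This defines an infinite run. If it had finitely many gradient iterations, then eventually $x^k=X_{t_k}^\pm$ with $t_{k+1}=t_k-4rt_k^{2r-1}$. Hence $t_k\to0$ and $t_{k+1}^{2-2r}-t_k^{2-2r}\to8r(r-1)$, so $1/k=O(t_k^{2r-2})$. It follows that $\tau_k=O(t_k^{(2r-2)p})=o(|\theta(x^k)|)$. This forces another gradient iteration, a contradiction.

**Example 7.3.** *On some $C^\infty$ function, Algorithm 1 admits a run that abandons a face infinitely often, for every $\eta\ge0$.*

Let $\zeta=2\pi/|\ln\beta|$. For $t\ne0$, define

$$s(t)=\sin(\zeta\ln|t|),\quad\chi(t)=|t|e^{-s(t)/\zeta},\quad h(t)=e^{-1/\chi(t)},\quad w(t)=h(t)(1-s(t)),$$

and set $h(0)=w(0)=0$. Near $0$, each derivative of $h$ and $w$ is bounded by a constant times $h(t)$ times a power of $1/|t|$. Since $\chi(t)=O(|t|)$, both functions are $C^\infty$. Also, $h$ is even and increasing in $|t|$. At $t_i=\beta^i$, with $h_i=e^{-1/t_i}$,

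$$h(t_i)=w(t_i)=h_i,\qquad h'(t_i)=0,\qquad w'(t_i)=-\zeta h_i/t_i.$$

Let $f(x)=h(x_1)-x_2w(x_1)+\frac12x_2^2$ on $[-1,1]\times[0,1]$, and let $i$ be large. At $(t_i,0)$ the gradient is $(0,-h_i)$. So $v_{\mathcal S}=0$ and a gradient iteration is forced. The unit step decreases $f$ by $h_i^2/2$ and is accepted.

At the new point $(t_i,h_i)$ the gradient is $(\zeta h_i^2/t_i,0)$. The direction $d=(t_{i+1}-t_i,-h_i)$ satisfies (4), with $\alpha_{\max}=1$. The decrease at $\alpha=1$ is $(1+o(1))h_i$, whereas $|\theta|=O(h_i^4/t_i^2)$. The next trial $z(N)=((1-N(1-\beta))t_i,0)$ is rejected by the choice of $\beta$. The algorithm therefore moves to $(t_{i+1},0)$, and the cycle repeats.

In this run the face is abandoned only at points where it contains no descent direction, so a different threshold would not help.

## 8 Final remarks

With two additional tests, the method of [7] has only Pareto critical limit points under the original hypotheses, on any polyhedron. With locally Lipschitz gradients, it has the iteration complexity of the projected gradient method. If the objectives are also convex or locally definable, it eventually becomes an unconstrained method on one face, whether or not its limit points are degenerate.

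The complexity bound counts iterations rather than function evaluations, since (4) places no restriction on the length of the directions. The counterexamples use this freedom and do not concern the particular truncated Newton implementation of [7]. We have not tested the modified method numerically, and the practical choice of $\eta$ and $\sigma$ remains to be studied.
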